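# Prescribed Fits: How Far the Choice of $f$-Divergence Can Move a Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is misspecified, different $f$-divergences select different members of it. We determine how different they can be for the Gaussian model. For any finite list of $\alpha$-divergences, together with the Jensen–Shannon divergence, we characterize the tuples of Gaussians that are the exact best fits to a single target. The only constraint is a covariance inequality between orders $\alpha>1$ and orders $\alpha<0$. Every tuple that satisfies it is realized by a finite mixture of Gaussians. In particular, the Kullback–Leibler, reverse Kullback–Leibler, Pearson, Hellinger and Jensen–Shannon fits can be five arbitrary Gaussians. We also give matching upper and lower bounds for nearly Gaussian targets. For example, if the negative log-density on $\mathbb R^n$ has Hessian within $\varepsilon\le1/10$ of the identity, the fitted mean is $5\varepsilon^2\sqrt n$-Lipschitz in $\alpha\in[0,1]$. Up to an absolute constant in this speed limit, it can approximately follow any curve in a subspace of fixed dimension when $n$ is large.

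## 1 Introduction

A generative model is estimated by choosing a class of distributions and a divergence, and then finding the member of the class closest to a target $P$. If $P$ lies outside the class, the answer depends on the divergence.

Nowozin, Cseke and Tomioka [1] made every $f$-divergence available as an adversarial training objective. To examine this choice, they fitted one Gaussian to a mixture of two under five divergences. The fits differed, but in an orderly way: the reverse Kullback–Leibler (KL) fit was narrow, the KL fit was wider, and the Jensen–Shannon (JS) fit lay between them. Their experiment suggests three questions.

- *Range.* How far apart can the fits to one target be?
- *Order.* Do the fits under some divergences constrain the fit under another?
- *Regularity.* How much disagreement remains when the target is log-concave and almost Gaussian?

We answer these questions for exact minimizers of the population divergence. Our contributions are as follows.

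- We characterize, in every dimension, the possible tuples of best Gaussian fits under finitely many $\alpha$-divergences and JS (Theorem 1).
- For finitely many analytic generators of polynomial growth, and targets within $\varepsilon$ of a Gaussian in fixed dimension, we find the exact order in $\varepsilon$ of the radius within which all fits can be prescribed independently (Theorem 2).
- For well-conditioned targets we bound the speed of the fitted mean as the divergence moves from reverse KL to KL. We show that in high dimension this is essentially the only restriction on low-dimensional paths (Theorem 3).

## 2 Method

We fix notation, state the characterization, and describe the construction behind it. Full proofs are in the supplementary material.

### 2.1 Divergences and Best Fits

For a probability density $q$ and a nonnegative integrable function $v$, put
$$D_f(v\|q)=\int q\,f(v/q)\,dx .$$
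Adding an affine function to $f$, or multiplying $f$ by a positive constant, does not change the minimizers over $q$. We therefore normalize $f(1)=f'(1)=0$, so that $f\ge0$, and specify $f$ through $f''$. The *$\alpha$-divergence* has generator $f_{(\alpha)}$ with $f_{(\alpha)}''(u)=u^{\alpha-2}$.

| Name | $f''(u)$, up to a factor | Order $\alpha$ |
|---|---|---|
| Neyman $\chi^2$ | $u^{-3}$ | $-1$ |
| Reverse KL | $u^{-2}$ | $0$ |
| Squared Hellinger | $u^{-3/2}$ | $1/2$ |
| KL | $u^{-1}$ | $1$ |
| Pearson $\chi^2$ | $1$ | $2$ |
| JS and GAN | $1/(u(1+u))$ | none |
| Jeffrey | $u^{-1}+u^{-2}$ | none |

**Table 1:** Divergences used below, named according to the generator functions in [1].

Let $\Theta$ be the open set of parameters $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma\succ0$. Let $q_\theta$ be the density of $\mathcal N(\mu,\Sigma)$. A *best fit* to a density $p$ under $f$ is a global minimizer of $\theta\mapsto D_f(p\|q_\theta)$ at which the value is finite.

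### 2.2 Prescribing the Best Fits

**Theorem 1.** *Let $f_1,\dots,f_k$ be distinct generators, each equal to the JS generator or to $f_{(\alpha_i)}$ for some $\alpha_i\in\mathbb R$. Let $\theta_i=(\mu_i,\Sigma_i)\in\Theta$. The following are equivalent.*

*(a) There is a density $p$ such that each $\theta_i$ is a best fit to $p$ under $f_i$.*

*(b) There is a finite mixture of Gaussians $p$ such that each $\theta_i$ is the unique best fit to $p$ under $f_i$.*

*(c) Whenever $\alpha_i<0$ and $\alpha_j>1$,*
$$\Big(1-\frac1{\alpha_i}\Big)\Sigma_i^{-1}\;\succ\;\Big(1-\frac1{\alpha_j}\Big)\Sigma_j^{-1}.\tag{1}$$

The construction interleaves $k$ densities in thin stripes. The $j$th occupies a fraction $\rho_j$ of space and is multiplied by a height $u_j$. A divergence of order $\alpha$ gives this layer the weight $\rho_ju_j^\alpha$. We choose the exponents of $\rho_j$ and $u_j$ from the tangent lines of a concave function, so that each divergence is dominated by its own layer. JS is assigned the horizontal tangent.

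All layers are given a common tail, and (1) is exactly the condition for a suitable tail to exist. A fixed-point argument then turns approximate fits into exact ones.

Theorem 1 does not extend to all linearly independent generators. Take KL and the sum of KL and squared Hellinger, with best fits $q_1$ and $q_2$. Every Gaussian $q$ satisfies $\mathrm{KL}(p\|q)=\mathrm{KL}(p\|q_1)+\mathrm{KL}(q_1\|q)$, and squared Hellinger lies in $[0,2]$. Hence $\mathrm{KL}(q_1\|q_2)\le2$.

### 2.3 Other Model Classes

The layering does not rely on Gaussian structure. A single target can look like a different distribution to each divergence.

**Proposition 1.** *Let $f_1,\dots,f_k$ be as in Theorem 1. Let $\mathcal Q$ be a compact subset of $C([0,1]^d)$ consisting of positive densities, and let $p_1,\dots,p_k$ be positive continuous densities on $[0,1]^d$. For each $\varepsilon>0$ there are a density $p$ and constants $A_i>0$, $A_i'\in\mathbb R$ such that*
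$$\sup_{q\in\mathcal Q}\big|A_iD_{f_i}(p\|q)+A_i'-D_{f_i}(p_i\|q)\big|\le\varepsilon\qquad\text{for all }i .$$

### 2.4 Example: Fitting One Gaussian to a Univariate Mixture

**Setup.** For the mixture in [1, Section 2.5], the reported best fits $(\mu,\sigma)$ are $(1.58,1.63)$ for reverse KL, $(1.31,1.75)$ for JS, $(1.01,1.83)$ for KL, and $(0.57,1.93)$ for Pearson. Both coordinates are monotone along this list.

**Results.** By Theorem 1, changing the mixture can replace these four pairs by any four pairs with $\sigma>0$. The Hellinger fit can be prescribed at the same time. If the Neyman divergence is added as well, exactly one constraint appears:
$$\sigma_{\rm Neyman}<2\,\sigma_{\rm Pearson}.$$
For these six divergences, this inequality is all that the ordering from mode-seeking to mass-covering retains over arbitrary targets.

## 3 Nearly Gaussian Targets

The mixtures in Theorem 1 oscillate rapidly. We now restrict attention to strongly log-concave targets and measure how much freedom is left.

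### 3.1 Fixed Dimension

Let $\theta_0=(0,I)$ and $q_0=q_{\theta_0}$. Let $\mathcal P_\varepsilon$ consist of the densities $(1+h)q_0$ with $h$ smooth and $|h|,|\nabla h|,\|\nabla^2h\|\le\varepsilon$ everywhere. For $\varepsilon\le1/4$, their negative log-densities have Hessian within $2\varepsilon$ of the identity.

Call a normalized generator *regular* if it is real-analytic on $(0,\infty)$ and $0<f''(u)\le C(u^C+u^{-C})$ for some $C$. Every generator in Table 1 is regular. For regular $f_1,\dots,f_k$, define
$$\nu=\max_{c\ne0}\Big(\text{order of vanishing of }\textstyle\sum_ic_if_i'\text{ at }u=1\Big).$$
Thus $\nu=\infty$ exactly when the generators are linearly dependent.

Let $\varrho(\varepsilon)$ be the supremum of the radii $\varrho\ge0$ such that every tuple with $\max_i|\theta_i-\theta_0|\le\varrho$ is the tuple of unique best fits to some $p\in\mathcal P_\varepsilon$.

**Theorem 2.** *Fix $d$ and regular generators $f_1,\dots,f_k$. There are $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $\nu<\infty$, then*
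$$c\,\varepsilon^\nu\le\varrho(\varepsilon)\le C\varepsilon^\nu .$$
*If $\nu=\infty$, then $\varrho(\varepsilon)=0$.*

For $k$ distinct $\alpha$-divergences, $\nu=k$, by the substitution $u=e^y$ and the Vandermonde determinant. For KL, reverse KL and JS, the functions $u^2(1+u)f''(u)$ span the quadratic polynomials, so $\nu=3$. Hence all six strict orderings of these three fitted variances occur for strongly log-concave targets arbitrarily close to $\mathcal N(0,1)$.

### 3.2 High Dimension

Let $\mathcal V_\varepsilon^n$ be the set of $V\in C^2(\mathbb R^n)$ with $\|\nabla^2V-I\|\le\varepsilon$ everywhere, in operator norm. We fit Gaussians on $\mathbb R^n$ to $p\propto e^{-V}$.

**Theorem 3.** *Let $0<\varepsilon\le1/10$.*

*(a) For every $V\in\mathcal V^n_\varepsilon$ and $\alpha\in[0,1]$, the best fit under $f_{(\alpha)}$ exists and is unique. Its mean $\mu_\alpha$ satisfies*
$$|\mu_\alpha-\mu_\beta|\le5\varepsilon^2\sqrt n\,|\alpha-\beta|\qquad(\alpha,\beta\in[0,1]).$$

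*(b) There is an absolute constant $C$ with the following property. Let $n\ge2d$, and let $m:[0,1]\to\mathbb R^d$ be $\Lambda$-Lipschitz with $\Lambda\le\varepsilon^2\sqrt n/C$. Then some $V\in\mathcal V_\varepsilon^n$ satisfies*
$$\sup_{\alpha\in[0,1]}\big|\mu_\alpha-(m(\alpha),0)\big|\le\frac{C\Lambda}{\varepsilon}\sqrt{\frac dn}.$$

Taking $m$ to be a line segment shows that (a) is sharp up to an absolute constant once $n$ exceeds a constant multiple of $\varepsilon^{-2}$. Letting $n\to\infty$ shows that fitted means can approximate every continuous curve in $\mathbb R^d$ uniformly, for targets whose condition number is arbitrarily close to one.

## 4 Related Work

*Orderings of divergences.* Minka [2] describes the transition from mode-seeking to mass-covering as $\alpha$ grows, and the experiment in [1] follows his. Turner and Sahani [3] observed that variational fits need not be more compact than their targets. Margossian, Pillaud-Vivien and Saul [4] prove an ordering of divergences for factorized Gaussian fits to Gaussian targets, and [5] compares divergences on particular non-Gaussian targets. Theorems 1 and 2 limit how far such orderings can extend.

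*Dependence on the order.* The closest recent work is [6], which shows that the optimal Gaussian for a separated mixture can jump as the Rényi order varies. Theorem 1 identifies all finite sets of values that the path of fits can take. Theorem 3(a) excludes jumps of the mean on $[0,1]$ for well-conditioned targets.

*Small misspecification.* Lindsay [7] compares minimum-divergence estimators by expanding their estimating equations in the density ratio. The upper bound in Theorem 2 uses that idea. The additional step here is the matching construction at every order. Katsevich and Rigollet [8] prove accuracy bounds for the mean and covariance of the reverse KL fit to nearly Gaussian posteriors. Theorem 3 assumes only a Hessian bound and concerns the entire path.

*Tools.* Replacing an average by fine stripes is a standard device from the calculus of variations. We also use classical inequalities for log-concave measures [9, 10] and the dimension-free $C^{1,1}$ extension theorem [11, 12].

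## 5 Discussion

The influence of the divergence observed in [1] is as large as it could be. For the KL, reverse KL, Pearson, Hellinger and JS divergences, knowing four best Gaussian fits places no restriction on the fifth. Any general prediction of how these fits compare must use assumptions on the target.

Our results concern population minimizers. We give no bound on the number of components in Theorem 1, and a small discriminator trained on finite data may not resolve them. Theorem 1 also leaves open lists that contain total variation, the Jeffrey divergence or weighted JS divergences.

---

# Supplementary Materials

## A Introduction

Section B contains two lemmas. Section C proves Theorem 1 and Proposition 1. Sections D and E prove Theorems 2 and 3. The letters $c,C$ denote positive constants that may change from line to line.

## B Two Lemmas

Write $f(0)=\lim_{u\to0}f(u)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. Either may be infinite. For strictly convex $f$,
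$$f(u)<f(0)+uf'(\infty)\qquad(u>0).\tag{2}$$

**Lemma 1.** *Let $f$ be a normalized $C^2$ generator with $f''>0$.*

*(i) If $\delta=\|v-q\|_1$, then $D_f(v\|q)\ge c_f\,\delta^2/(1+\delta)$.*

*(ii) For $u>0$, $D_{f_{(\alpha)}}(uv\|q)$ equals $u^\alpha D_{f_{(\alpha)}}(v\|q)$ plus a constant depending only on $\alpha$, $u$ and $\int v$.*

*(iii) Suppose $0<v_n\le Ce^{-c|x|^2}$, $\int v_n\to m>0$, and $\theta_n$ leaves every compact subset of $\Theta$. Then $\liminf D_f(v_n\|q_{\theta_n})\ge f(0)+mf'(\infty)$.*

*Proof.* (i) Convexity and $f''(1)>0$ give $f(u)\ge c_f(u-1)^2/(1+|u-1|)$. Apply Jensen's inequality to the convex function $s^2/(1+s)$.

(ii) The function $y\mapsto f_{(\alpha)}(uy)-u^\alpha f_{(\alpha)}(y)$ has zero second derivative, so it is affine.

(iii) It suffices to argue along subsequences. We may assume either that the smallest eigenvalue $\sigma_n^2$ of $\Sigma_n$ tends to zero, or that $q_{\theta_n}$ gives vanishing mass to every fixed ball. In the first case, let $E_n$ be the slab of width $\sqrt{\sigma_n}$ centered at $\mu_n$ and normal to a corresponding eigenvector. In the second, let $E_n$ be the complement of a sufficiently slowly growing ball. In both cases $\int_{E_n}q_{\theta_n}\to1$ and $\int_{E_n}v_n\to0$. Jensen's inequality on $E_n$ and on its complement gives the claim. ∎

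Let $s=\nabla_\theta\log q_\theta|_{\theta_0}$. Its coordinates, together with $1$, form a basis of the polynomials of degree at most two. Write $\mathbb E_0$ for expectation under $q_0$.

**Lemma 2.** *Let $g(x)=|x|^{2d}e^{-|x|^2}$ on $\mathbb R^d$. Then $\mathbb E_0[\Phi(g)\,s]=0$ for every continuous function $\Phi$.*

*Proof.* By orthogonal invariance it suffices to show $\mathbb E_0[\Phi(g)(d-|x|^2)]=0$. Put $R(r)=r^de^{-r^2/2}$. In polar coordinates the expectation is a constant times $\int_0^\infty\Phi(R^2)R'\,dr$. This vanishes because $R(0)=R(\infty)=0$. ∎

## C Proof of Theorem 1

Clearly (b) implies (a). We show that (a) implies (c), and then that (c) implies (b).

### C.1 Necessity

Suppose $\alpha_i<0$ and $\alpha_j>1$. Finiteness of the two divergences means that $p>0$ almost everywhere and that $p^{\alpha_i}q_{\theta_i}^{1-\alpha_i}$ and $p^{\alpha_j}q_{\theta_j}^{1-\alpha_j}$ are integrable. By Hölder's inequality, so is their geometric mean with weights proportional to $\alpha_j$ and $-\alpha_i$.

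In this mean the powers of $p$ cancel. What remains is the exponential of a quadratic polynomial, with precision matrix a positive multiple of
$$\alpha_j(1-\alpha_i)\Sigma_i^{-1}-\alpha_i(1-\alpha_j)\Sigma_j^{-1}.$$
Integrability forces this matrix to be positive definite. Dividing by $-\alpha_i\alpha_j>0$ gives (1).

### C.2 Setup for Sufficiency

Assume (c). If KL, reverse KL or JS is missing from the list, add it with an arbitrary prescribed fit. This does not affect (c). Give JS a formal order $\alpha_i=\gamma\in(0,1)$ different from all the other orders. Abbreviate $D_i=D_{f_i}$.

For JS we have $qf(v/q)=(v+q)\log2-a(v,q)$, where
$$a(v,q)=q\log(1+v/q)+v\log(1+q/v).$$
Here $q\partial_qa=q\log(1+v/q)$ and $(q\partial_q)^2a=q\log(1+v/q)-vq/(v+q)$. Since $\log(1+y)\le y^\kappa/\kappa$ for $0<\kappa<1$,
$$|(q\partial_q)^la(v,q)|\le C\,v^\gamma q^{1-\gamma}\qquad(l=0,1,2).\tag{3}$$

**A common tail.** For each $\alpha_i<0$, put $H_i=(1-\delta)(1-1/\alpha_i)\Sigma_i^{-1}$. By (1) we can choose $\delta\in(0,1)$ so that $H_i\succ(1-1/\alpha_j)\Sigma_j^{-1}$ whenever $\alpha_j>1$. Let $w$ be the equal mixture of the $\mathcal N(0,H_i^{-1})$. If no order is negative, let $w$ be one centered Gaussian whose precision satisfies these last inequalities.

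For every $i$,
$$w^{\alpha_i}q_\theta^{1-\alpha_i}\le Ce^{-c|x|^2}\quad\text{for }\theta\text{ near }\theta_i.\tag{4}$$
For $\alpha_i\in[0,1]$ this is immediate. For $\alpha_i>1$ it holds for each component of $w$, and hence for $w$. For $\alpha_i<0$, bound $w$ below by a multiple of its $i$th component and use
$$\alpha_iH_i+(1-\alpha_i)\Sigma_i^{-1}=\delta(1-\alpha_i)\Sigma_i^{-1}\succ0 .$$

Let $B_i\subset\Theta$ be the closed ball of a small radius $r<1$ around $\theta_i$. We will use the following bound.

> **(E)** Fix $K\ge1$. If $\xi_i,\theta\in B_i$ and $K^{-1}\min(w,q_{\xi_i})\le v\le K\max(w,q_{\xi_i})$, then $q_\theta f_i(v/q_\theta)$ and its first two derivatives in $\theta$ are bounded by $C_Ke^{-c|x|^2}$.

Indeed, $|\log(v/q_\theta)|\le C_K(1+|x|^2)$. Direct differentiation, with (3) for JS, therefore bounds these quantities by
$$C_K(1+|x|)^6\big(v+q_\theta+v^{\alpha_i}q_\theta^{1-\alpha_i}\big).$$
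Now use (4), and the same estimate with $q_{\xi_i}$ in place of $w$, which holds for small $r$.

**Admissible objectives.** For a radius $r'<r$ chosen below, let $Z$ be the compact set of $\zeta=(\xi_1,\dots,\xi_k,\lambda)$ with $|\xi_i-\theta_i|\le r'$ and $|\lambda-1|\le r'$. The scalar $\lambda$ will normalize the final density.

Consider functions $L_i:Z\times\Theta\to(-\infty,\infty]$ that are finite and jointly continuous on $Z\times B_i$, along with their first two $\theta$-derivatives. Call them *admissible* if, for every $i$:

1. $\nabla_\theta^2L_i\succ0$ on $Z\times B_i$;
2. $\langle\nabla_\theta L_i(\zeta,\theta_i),\,\xi_i-\theta_i\rangle<0$ whenever $|\xi_i-\theta_i|=r'$;
3. $L_i(\zeta,\theta)-L_i(\zeta,\theta_i)$ is bounded below by a positive constant for $\zeta\in Z$ and $\theta\notin\operatorname{int}B_i$.

Admissibility is unchanged if we multiply $L_i$ by a positive constant or add a continuous function of $\zeta$. By compactness, conditions 1 and 2 survive perturbations that are small in $C^2(B_i)$, uniformly in $\zeta$.

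### C.3 The Construction

**Step 1: one target for each divergence.** Consider first $D_i(\lambda q_{\xi_i}\|q_\theta)$. At $\lambda=1$ and $\xi_i=\theta=\theta_i$, its Hessian is $f_i''(1)$ times the Fisher information. Shrinking $r$ gives condition 1 for every $r'<r$. By Jensen's inequality the minimum is attained at $\theta=\xi_i$ for every $\lambda$, so strict convexity gives condition 2.

The number
$$\delta_0=\min_i\inf_{\theta\notin\operatorname{int}B_i}\|q_\theta-q_{\theta_i}\|_1$$
is positive. By Lemma 1(i), there is $c_0>0$ such that $D_i(v\|q_\theta)\ge2c_0$ whenever $\|v-q_{\theta_i}\|_1\le\delta_0/2$ and $\theta\notin\operatorname{int}B_i$. Fix $r'$ so small that, throughout $Z$,
$$\|\lambda q_{\xi_i}-q_{\theta_i}\|_1<\delta_0/2,\qquad D_i(\lambda q_{\xi_i}\|q_{\theta_i})<c_0.\tag{5}$$
This gives condition 3.

Let $\chi$ be a continuous, compactly supported cutoff with values in $[0,1]$, equal to one on the unit ball. Put
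$$p_i=\chi(x/R)\,q_{\xi_i}+\big(1-\chi(x/R)\big)\,w .$$
As $R\to\infty$, we have $p_i\to q_{\xi_i}$ in $L^1$. By (E), the objectives converge in $C^2(B_i)$. Both limits are uniform on $Z$, so (5) persists with $p_i$ in place of $q_{\xi_i}$.

Fix $R$ so that the functions $D_i(\lambda p_i\|q_\theta)$ are admissible and $|\int p_i-1|<r'/4$. Every ratio $p_i/w$ is now bounded above and below by positive constants.

**Step 2: layering.** Define the strictly concave $C^1$ function
$$\psi(\alpha)=\begin{cases}1-(\alpha-\gamma)^2/\gamma^2,&\alpha\le\gamma,\\[2pt] 1-(\alpha-\gamma)^2/(1-\gamma)^2,&\alpha\ge\gamma.\end{cases}$$
It satisfies $\psi(0)=\psi(1)=0$ and $\psi'(\gamma)=0$. Let $a_j+b_j\alpha$ be its tangent line at $\alpha_j$. For $0<t<1$ put
$$\rho_j=\frac{t^{a_j}}{\sum_lt^{a_l}},\qquad u_j=t^{b_j}.$$
The JS layer has $u_j=1$. A tangent line lies strictly above $\psi$ except at its point of contact. Hence
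$$\frac{\rho_ju_j^{\alpha_i}}{\rho_iu_i^{\alpha_i}}\longrightarrow0\qquad(t\to0,\ j\ne i).\tag{6}$$
Because the orders $0$ and $1$ are in the list, $\sum_lt^{a_l}\to1$, and $\rho_ju_j$ tends to $1$ if $\alpha_j=1$ and to $0$ otherwise.

Define
$$\widetilde L_i(\zeta,\theta)=\sum_j\rho_j\,D_i(\lambda u_jp_j\|q_\theta).$$
Up to an additive continuous function of $\zeta$, the quotient $\widetilde L_i/(\rho_iu_i^{\alpha_i})$ equals $D_i(\lambda p_i\|q_\theta)$ plus a remainder. There are two cases.

- For an $\alpha$-divergence, Lemma 1(ii) shows that the remainder is the sum over $j\ne i$ of $D_i(\lambda p_j\|q_\theta)$ times the ratio in (6). It is nonnegative on all of $\Theta$, and tends to zero in $C^2(B_i)$ by (E).
- For JS, the remainder is $-\sum_{j\ne i}(\rho_j/\rho_i)\int a(\lambda u_jp_j,q_\theta)$. By (3), (6) and Hölder's inequality, it tends to zero uniformly on $\Theta$ and in $C^2(B_i)$.

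All limits are uniform in $\zeta$, so all three conditions persist. Fix $t$ so that the $\widetilde L_i$ are admissible and $|\sum_j\rho_ju_j\int p_j-1|<r'/3$ throughout $Z$.

**Step 3: a finite mixture.** Partition $[0,1)$ into intervals $I_j$ of lengths $\rho_j$. Let $S_j^n$ be the set of $x$ for which the fractional part of $nx_1$ lies in $I_j$. Put
$$\bar v_n=\sum_j\mathbf 1_{S_j^n}\,u_jp_j .$$

Choose $c_1>0$ with $u_jp_j\ge c_1w$ for all $j$ and $\xi$. Choose continuous, compactly supported functions $0\le\chi_j^n\le\mathbf 1_{S_j^n}$ with $\sum_j\int(\mathbf 1_{S_j^n}-\chi_j^n)w\le1/n$. Then
$$e_n=\sum_j\chi_j^n\,(u_jp_j-c_1w)$$
is nonnegative and jointly continuous in $(x,\xi)$. Its support lies in a compact set independent of $\xi$.

Convolve $e_n$ with a narrow Gaussian, and replace the convolution by a Riemann sum whose nodes do not depend on $\xi$. This gives a finite nonnegative combination $\tilde e_n$ of Gaussians, with coefficients continuous in $\xi$. We can arrange $|\tilde e_n-e_n|\le w/n$ everywhere. Within distance one of the compact set, this follows from uniform approximation. Farther away, a Gaussian centered in that set, divided by $w$, tends to zero uniformly as its width shrinks.

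Set $v_n=c_1w+\tilde e_n$. This is a finite positive combination of Gaussians, and uniformly in $\xi$,
$$c_1w\le v_n\le Cw,\qquad\|v_n-\bar v_n\|_1\to0 .$$

Let $H(x,v,\theta)$ be continuous for $v>0$, and let $A\subset\mathbb R^d$ be a ball. Then
$$\int_AH(x,\lambda v_n,\theta)\,dx\longrightarrow\sum_j\rho_j\int_AH(x,\lambda u_jp_j,\theta)\,dx,\tag{7}$$
uniformly for $\zeta\in Z$ and $\theta$ in a compact set. To see this, first replace $v_n$ by $\bar v_n$, using uniform continuity on compact sets. Then use the weak convergence $\mathbf 1_{S_j^n}\to\rho_j$, which is uniform against compact families of continuous functions.

Put $L_i^n(\zeta,\theta)=D_i(\lambda v_n\|q_\theta)$. By (7) and (E), $L_i^n\to\widetilde L_i$ in $C^2(B_i)$, uniformly on $Z$. Likewise $\int v_n\to\sum_j\rho_ju_j\int p_j$ uniformly. Thus conditions 1 and 2 hold for large $n$.

Suppose condition 3 fails for infinitely many $n$. Along a subsequence there are a fixed $i$, points $\zeta_n\to\zeta$ and $\vartheta_n\notin\operatorname{int}B_i$ with
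$$\limsup L_i^n(\zeta_n,\vartheta_n)\le\widetilde L_i(\zeta,\theta_i).\tag{8}$$
After passing to a further subsequence, one of two cases holds.

- $\vartheta_n\to\vartheta\in\Theta$. The integrands are nonnegative, so (7) on growing balls gives $\liminf L_i^n(\zeta_n,\vartheta_n)\ge\widetilde L_i(\zeta,\vartheta)$. This exceeds $\widetilde L_i(\zeta,\theta_i)$ by admissibility.
- $\vartheta_n$ leaves every compact set. Lemma 1(iii) gives the lower limit $f_i(0)+mf_i'(\infty)$ or more, where $m=\lambda\sum_j\rho_ju_j\int p_j$. By (2), this exceeds the finite number $\widetilde L_i(\zeta,\theta_i)$.

Both cases contradict (8). We can therefore fix $n$ so that the $L_i^n$ are admissible and $|\int v_n-1|\le r'/2$.

**Step 4: exactness.** The function $\lambda(\xi)=1/\int v_n$ is continuous and takes values in $[1-r',1+r']$. Put
$$G_i(\xi)=\nabla_\theta L_i^n\big((\xi,\lambda(\xi)),\theta_i\big).$$
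Let $\Pi_i$ be the projection onto the ball of radius $r'$ around $\theta_i$. By Brouwer's theorem, the map $\xi\mapsto(\Pi_i(\xi_i+G_i(\xi)))_i$ has a fixed point.

If $|\xi_i-\theta_i|=r'$ at this point, then $G_i(\xi)$ is a nonnegative multiple of $\xi_i-\theta_i$, contrary to condition 2. So every $\xi_i$ is interior, and every $G_i(\xi)$ vanishes. By conditions 1 and 3, $\theta_i$ is the unique best fit under $f_i$ to the finite mixture $p=\lambda(\xi)v_n$. ∎

### C.4 Proof of Proposition 1

Enlarge the list as in Section C.2, with arbitrary positive continuous $p_i$ for the added divergences. Use the weights of Step 2 with the given densities, and put $\lambda=1/\sum_j\rho_ju_j$. Then $\lambda\to1$ as $t\to0$.

All the densities involved are bounded above and below. So Step 2 shows that $\sum_j\rho_jD_i(\lambda u_jp_j\|q)$, after a positive affine rescaling, tends to $D_i(p_i\|q)$ uniformly on $\mathcal Q$. Fix $t$ with error at most $\varepsilon/2$.

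Take $p=\bar v_n/\int\bar v_n$ on the cube. Since $\mathcal Q$ is compact, the argument for (7) gives $D_i(p\|q)\to\sum_j\rho_jD_i(\lambda u_jp_j\|q)$ uniformly on $\mathcal Q$. Now choose $n$ large. ∎

## D Proof of Theorem 2

**Reduction to stationarity.** For $p=(1+h)q_0$, put $L_i(h,\theta)=D_{f_i}(p\|q_\theta)$ and $\phi_i(u)=uf_i'(u)-f_i(u)$. Then $\phi_i(1)=0$ and $\phi_i'=uf_i''$. Hence $\sum c_i\phi_i$ and $\sum c_if_i'$ vanish to the same order at $1$.

Near $\theta_0$ we have $|\log(q_0/q_\theta)|\le C|\theta-\theta_0|(1+|x|^2)$. For $\|h\|_\infty\le1/2$, polynomial growth therefore allows us to differentiate $L_i$ twice under the integral. In particular,
$$\nabla_\theta L_i(h,\theta_0)=-\mathbb E_0[\phi_i(1+h)\,s].\tag{9}$$
By dominated convergence, the Hessian tends to $f_i''(1)\,\mathbb E_0[ss^\top]$ as $\|h\|_\infty\to0$ and $\theta\to\theta_0$. So there is a closed ball $B$ around $\theta_0$ on which, for small $\|h\|_\infty$,
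$$cI\preceq\nabla_\theta^2L_i\preceq CI.\tag{10}$$
As $\|h\|_\infty\to0$ we have $L_i(h,\theta_0)\to0$, while Lemma 1(i) keeps $L_i$ away from zero outside $\operatorname{int}B$. Thus the best fit exists and is the unique stationary point in $B$.

**Upper bound.** Choose a coefficient vector attaining $\nu$, and renumber so that $c_k\ne0$. Suppose that some $p\in\mathcal P_\varepsilon$ has best fits $(\theta_0,\dots,\theta_0,\theta)$. By (9),
$$c_k\nabla_\theta L_k(h,\theta_0)=-\mathbb E_0\Big[\sum_ic_i\phi_i(1+h)\,s\Big].$$
The right side is $O(\varepsilon^\nu)$ if $\nu<\infty$, and zero if $\nu=\infty$. By (10), $|\theta-\theta_0|\le C\varepsilon^\nu$ in the first case, and $\theta=\theta_0$ in the second.

**Lower bound.** Let $\nu<\infty$. Gaussian elimination on Taylor coefficients gives an invertible matrix $(c_{ji})$ and integers $1\le n_1<\dots<n_k=\nu$ with
$$\sum_ic_{ji}\phi_i(1+y)=y^{n_j}+O(|y|^{n_j+1}).\tag{11}$$

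Let $g_0=g-\mathbb E_0g$, with $g$ from Lemma 2. We claim that $1$ and the functions $g_0^{n_j-1}s_a$, over all $j$ and all coordinates $a$, are linearly independent. A linear relation has the form
$$b+\sum_a\Phi_a(g_0)\,s_a=0$$
with polynomials $\Phi_a$. For $y$ in an open interval, the level set $\{g_0=y\}$ consists of two concentric spheres. A polynomial of degree at most two that vanishes on both has four zeros on every line through the origin, so it is zero. Hence $b=0$ and $\Phi_a(y)=0$ throughout the interval. This proves the claim.

It follows that the linear map
$$\eta\mapsto\Big(\mathbb E_0\eta,\ \big(n_j\mathbb E_0[g_0^{n_j-1}s\,\eta]\big)_j\Big)$$
is surjective on $C_c^\infty$. We can therefore choose $k\dim\Theta$ functions $\eta_l\in C_c^\infty$ with $\mathbb E_0\eta_l=0$ such that
$$h_\xi=g_0+\sum_l\xi_l\eta_l,\qquad M(\xi)=\big(\mathbb E_0[h_\xi^{n_j}s]\big)_j$$
satisfy $DM(0)=I$. Lemma 2 gives $M(0)=0$. Fix $r>0$ so that $|M(\xi)-\xi|\le r/2$ for $|\xi|\le r$.

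Let $|\theta_i-\theta_0|\le\varrho$ for all $i$. For small $t>0$ define
$$N_j(\xi)=-t^{-n_j}\sum_ic_{ji}\nabla_\theta L_i(th_\xi,\theta_i).$$
By (9), (10) and (11), on the ball $|\xi|\le r$,
$$|N(\xi)-M(\xi)|\le C(t+\varrho\,t^{-\nu}).$$
If $t$ is small and $\varrho\le ct^\nu$, the continuous map $\xi\mapsto\xi-N(\xi)$ sends this ball into itself. Brouwer's theorem gives a zero of $N$. Since $(c_{ji})$ is invertible, every $\nabla_\theta L_i(th_\xi,\theta_i)$ vanishes there. So the $\theta_i$ are the unique best fits to $(1+th_\xi)q_0$.

Finally, $h_\xi$ and its first two derivatives are uniformly bounded. The target therefore lies in $\mathcal P_\varepsilon$ when $t$ is a small constant multiple of $\varepsilon$. ∎

## E Proof of Theorem 3

### E.1 Stationary Gaussians

Let $V\in\mathcal V_\varepsilon^n$ and $\alpha\in[0,1]$. The objective is finite and continuous in $\theta$, so Lemma 1(iii) and (2) show that a best fit exists.

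For a Gaussian $q=\mathcal N(\mu,\Sigma)$, define its *tilt* $\pi=e^{-W}\propto e^{-\alpha V}q^{1-\alpha}$. With $\ell(x)=\Sigma^{-1}(x-\mu)$, we have $\nabla W=\alpha\nabla V+(1-\alpha)\ell$. Call $q$ *stationary* for $(V,\alpha)$ if
$$\mathbb E_\pi x=\mu,\qquad\operatorname{Cov}_\pi x=\Sigma,\qquad\mathbb E_\pi\nabla V=0,\qquad\mathbb E_\pi[\nabla V\,(x-\mu)^\top]=I.\tag{12}$$

Every best fit is stationary. For $\alpha>0$, the first two identities are the first-order conditions. They imply the last two, because integration by parts gives $\mathbb E_\pi\nabla W=0$ and $\mathbb E_\pi[\nabla W(x-\mu)^\top]=I$. For $\alpha=0$, the first two are automatic and the last two are the first-order conditions.

Every stationary Gaussian satisfies $\|\Sigma^{-1}-I\|\le\varepsilon$. For $\alpha=0$, Gaussian integration by parts in (12) gives $\Sigma^{-1}=\mathbb E_q\nabla^2V$. For $\alpha>0$ we use two standard inequalities. If $\nabla^2W\succeq H\succ0$, then $(\operatorname{Cov}_\pi x)^{-1}\succeq H$ by Brascamp–Lieb [9]. Also $(\operatorname{Cov}_\pi x)^{-1}\preceq\mathbb E_\pi\nabla^2W$ by Cramér–Rao. Together they give
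$$\alpha(1-\varepsilon)I+(1-\alpha)\Sigma^{-1}\preceq\Sigma^{-1}\preceq\alpha(1+\varepsilon)I+(1-\alpha)\Sigma^{-1},$$
which is the claim.

Consequently $\|\nabla^2W-I\|\le\varepsilon$. Put $K=1/(1-\varepsilon)$. Since $\nabla^2W\succeq I/K$, the tilt satisfies the Poincaré inequality [9] and the transport–information inequality [10]:
$$\operatorname{Var}_\pi h\le K\,\mathbb E_\pi|\nabla h|^2,\qquad\mathcal W_2(\hat\pi,\pi)\le K\,\|\nabla\log(\hat\pi/\pi)\|_{L^2(\hat\pi)}.\tag{13}$$

### E.2 Stability and Part (a)

**Lemma 3.** *Let $V,\hat V\in\mathcal V_\varepsilon^n$ with $\varepsilon\le1/10$, and let $\alpha,\beta\in[0,1]$. Let $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\hat\mu,\hat\Sigma)$ be stationary for $(V,\alpha)$ and $(\hat V,\beta)$, with tilts $\pi$ and $\hat\pi$. Put $\eta=\|\nabla V-\nabla\hat V\|_{L^2(\hat\pi)}$. Then*
$$\mathcal W_2(\pi,\hat\pi)\le7\eta+5\varepsilon\sqrt n\,|\alpha-\beta|,\qquad|\mu-\hat\mu|\le2\eta+5\varepsilon^2\sqrt n\,|\alpha-\beta|.$$

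*Proof.* Let $(X,Y)$ be an optimal coupling of $\pi$ and $\hat\pi$, and put $\Delta=\|X-Y\|_{L^2}$. The maps $F(x)=\nabla V(x)-x$ and $\hat F(x)=\nabla\hat V(x)-x$ are $\varepsilon$-Lipschitz, so
$$\|F(X)-\hat F(Y)\|_{L^2}\le\varepsilon\Delta+\eta .$$
By (12), $\mu=-\mathbb EF(X)$ and $\Sigma=I-\operatorname{Cov}(F(X),X)$, and likewise with hats. Hence
$$|\mu-\hat\mu|\le\varepsilon\Delta+\eta\tag{14}$$
and
$$\hat\Sigma-\Sigma=\operatorname{Cov}(F(X),X-Y)+\operatorname{Cov}(F(X)-\hat F(Y),Y).$$

For random vectors $A$ and $B$, Cauchy–Schwarz gives $\|\operatorname{Cov}(A,B)\|_{\rm F}\le\|\operatorname{Cov}A\|^{1/2}\|B\|_{L^2}$. By (13), $\|\operatorname{Cov}F(X)\|\le K\varepsilon^2$ and $\|\operatorname{Cov}Y\|\le K$. Therefore
$$\|\Sigma-\hat\Sigma\|_{\rm F}\le\sqrt K\,(2\varepsilon\Delta+\eta).$$
Since $\ell(y)-\hat\ell(y)=(\Sigma^{-1}-\hat\Sigma^{-1})(y-\hat\mu)+\Sigma^{-1}(\hat\mu-\mu)$, it follows that
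$$\|\ell-\hat\ell\|_{L^2(\hat\pi)}\le(1+\varepsilon)^2K(2\varepsilon\Delta+\eta)+(1+\varepsilon)(\varepsilon\Delta+\eta)\le0.38\,\Delta+2.45\,\eta .$$

The field $\nabla\hat V-\hat\ell$ has mean zero under $\hat\pi$ and is $2\varepsilon$-Lipschitz. By the Poincaré inequality, its $L^2(\hat\pi)$ norm is at most $2\varepsilon\sqrt{Kn}$. Now insert the decomposition
$$\nabla W-\nabla\hat W=\alpha(\nabla V-\nabla\hat V)+(1-\alpha)(\ell-\hat\ell)+(\alpha-\beta)(\nabla\hat V-\hat\ell)$$
into the second inequality of (13). Since $K\le10/9$, we obtain
$$\Delta\le0.43\,\Delta+3.9\,\eta+2.4\,\varepsilon\sqrt n\,|\alpha-\beta|.$$
This gives the first bound, and (14) gives the second. ∎

Taking $\hat V=V$ proves the Lipschitz estimate in (a). If also $\beta=\alpha$, the tilts coincide, and by (12) so do the Gaussians. This proves uniqueness.

### E.3 Part (b)

The construction uses $N=n-d\ge n/2$ auxiliary coordinates. Their empirical average reveals $\alpha$ under the tilt, and the remaining $d$ coordinates are coupled to this average. Translating the target, we may assume $m(0)=0$. All constants in this section are absolute.

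**The auxiliary coordinates.** Let $g(y)=y^2e^{-y^2}$ on $\mathbb R$. Then $0\le g\le1/2$, $|g'|\le1$ and $|g''|\le2$. For $y\in\mathbb R^N$ put
$$V_0(y)=\sum_{j=1}^N\Big(\frac{y_j^2}2-\frac\varepsilon4\,g(y_j)\Big),\qquad T(y)=\frac1N\sum_{j=1}^Ng(y_j).$$
The Hessian of $V_0$ is within $\varepsilon/2$ of the identity.

Let $\pi_\alpha^0\propto\exp(-y^2/2+\alpha\varepsilon g(y)/4)$ on $\mathbb R$. By Lemma 2, it has mean zero and variance one for every $\alpha$. Its density is bounded below by a constant times the standard normal density. So $\tau_\alpha=\mathbb E_{\pi_\alpha^0}g$ satisfies
$$\frac{d\tau_\alpha}{d\alpha}=\frac\varepsilon4\operatorname{Var}_{\pi_\alpha^0}g\ge c_1\varepsilon .$$

**The coupling.** Put
$$b_\alpha=\frac{m(\alpha)}{\sqrt N},\qquad z_\alpha=(b_\alpha,\tau_\alpha)\in\mathbb R^{d+1},\qquad M=\frac{\Lambda}{c_1\varepsilon\sqrt N}.$$
Then $|b_\alpha-b_\beta|\le M|\tau_\alpha-\tau_\beta|$. By choosing the constant in the theorem large, we can make $M/\varepsilon$ smaller than any given absolute constant. In particular, $M\le1$.

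We use the following extension theorem [11, 12]. Let $E$ be a subset of a Euclidean space, and suppose a function $a$ and a vector field $G$ on $E$ satisfy
$$|G(z)-G(z')|\le M|z-z'|,\qquad|a(z)-a(z')-\langle G(z'),z-z'\rangle|\le M|z-z'|^2 .$$
Then there is a $C^1$ function $u$ on the whole space with $u=a$ and $\nabla u=G$ on $E$, whose gradient is Lipschitz with constant at most an absolute multiple of $M$.

Apply this to $E=\{z_\alpha:\alpha\in[0,1]\}$ with
$$a(z_\alpha)=-|b_\alpha|^2/2,\qquad G(z_\alpha)=(-b_\alpha,0).$$
The two left sides equal $|b_\alpha-b_\beta|$ and $|b_\alpha-b_\beta|^2/2$, so the hypotheses hold.

The extension and its gradient vanish at $z_0$, and $E$ lies in the unit ball around $z_0$. Multiply $u$ by a fixed smooth radial cutoff centered at $z_0$, equal to one up to radius two and to zero beyond radius three. Then mollify at radius $N^{-1/2}$. The resulting smooth function, still called $u$, satisfies
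$$|\nabla u|\le C_1M,\qquad\|\nabla^2u\|\le C_1M,\qquad|\nabla u(z_\alpha)-G(z_\alpha)|\le C_1M/\sqrt N.\tag{15}$$

**The target.** For $(x,y)\in\mathbb R^d\times\mathbb R^N$, define
$$V(x,y)=\frac{|x|^2}2+V_0(y)+N\,u(Z),\qquad Z=\big(x/\sqrt N,\ T(y)\big).$$
The Jacobian $J$ of $Z$ has operator norm at most $N^{-1/2}$. The Hessian of the last term of $V$ is
$$N\,J^\top\nabla^2u(Z)\,J+\partial_\tau u(Z)\,\operatorname{diag}\big(0_d,\,g''(y_1),\dots,g''(y_N)\big),$$
where $\partial_\tau$ denotes the derivative in the last argument. Its norm is at most $3C_1M\le\varepsilon/2$. Hence $V\in\mathcal V_\varepsilon^n$.

**Its best fits.** Fix $\alpha\in[0,1]$ and compare $V$ with
$$\hat V(x,y)=\frac{|x-m(\alpha)|^2}2+V_0(y).$$
The Gaussian $\mathcal N((m(\alpha),0),I)$ has tilt $\hat\pi=\mathcal N(m(\alpha),I_d)\otimes(\pi_\alpha^0)^{\otimes N}$, which has the same mean and covariance. So it is stationary for $(\hat V,\alpha)$ when $\alpha>0$. When $\alpha=0$, the last two identities in (12) follow from $\mathbb E_0g'=0$ and $\mathbb E_0[yg']=\mathbb E_0[(y^2-1)g]=0$.

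Differentiating, and using $|g'|\le1$, we get
$$|\nabla V-\nabla\hat V|\le\sqrt N\,|\nabla u(Z)-G(z_\alpha)|.$$
Under $\hat\pi$, the vector $Z$ has mean $z_\alpha$ and $\mathbb E|Z-z_\alpha|^2\le(d+1)/N$. Thus (15) gives $\eta\le C_1M(\sqrt{d+1}+1)$. Lemma 3 with $\beta=\alpha$ now yields
$$\big|\mu_\alpha-(m(\alpha),0)\big|\le2\eta\le\frac{C\Lambda}{\varepsilon}\sqrt{\frac dn}.$$
The target $V$ does not depend on $\alpha$, so this proves (b). ∎
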